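# The Limits of Debiasing AI Feedback in Multi-Turn Dialogue

Claude

*Autonomous unpublished manuscript*

## Abstract

For single-turn preference data, Xia et al. (2026) showed that human labels remove the bias of an AI judge whenever the response generator is known. We prove that this guarantee fails for multi-turn data in which each conversation continues from the response that the annotator preferred. We determine the exact fraction of the judge's error that survives the best possible correction, for every horizon and every limit on how often the annotator's choice may be overridden. Suppose that $H$ turns precede the evaluated turn and that the judge's win rates have relative error $\gamma$. Without overrides, the surviving fraction is of order $\min(1,\gamma\sqrt H)$ and tends to one as $H\gamma^2\to\infty$, however many labels are collected. With overrides, it falls sharply from one to zero at $L^*=H(1-\sqrt{1-\gamma^2})$ overrides per dialogue, provided $L^*\gg\log H$. For a budget $L=o(H)$ above this threshold, debiasing takes $(H/L)^{(2+o(1))L^*}$ dialogues. The lower bounds cover all estimators and adaptive collection protocols, and an extrapolated version of Debiased Identity Preference Optimization attains them.

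*Keywords:* Preference learning; LLM-as-a-Judge; Multi-turn dialogue; Minimax lower bounds; Polynomial extrapolation.

## 1 Introduction

An AI judge supplies preference labels cheaply, but its errors are systematic and do not average out. Xia et al. (2026) correct them with a weighted residual computed on a small human-labeled sample. Their Debiased Identity Preference Optimization (DIPO) needs no reward model. If the generator of the human data is known, DIPO estimates a human win rate at the root-$n$ rate however biased the judge is. Their analysis covers one turn, their dialogue experiment keeps only the single-turn conversations of the Anthropic HH data, and they name multi-turn dialogue as their first open direction.

Multi-turn data are collected in a way that creates a new obstacle. The annotator sees two responses and picks one, and the conversation proceeds from that response (Bai et al., 2022). Later contexts are therefore selected by the unknown human preference itself. The importance weights are unknown even when every language model involved is known, and the natural substitute for them comes from the judge that we are trying to correct.

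A data collector can intervene by continuing from the rejected response. We call this an *override*. Continuing from a random response removes the selection effect, but it overrides the user on half of all turns, which may be unacceptable in a live conversation.

Earlier work on correcting model-based preferences builds on prediction-powered and doubly robust estimation (Angelopoulos et al., 2023; Xu et al., 2025). Recent results treat best-of-$N$ evaluation (Schweisthal et al., 2026) and the design of comparisons under a biased judge (Du et al., 2026). To our knowledge, none treats contexts selected by earlier labels. The closest lower bounds are those of Robins and Ritov (1997), Balakrishnan et al. (2023) and Jin and Syrgkanis (2025). The last two show that, for a single decision, a product of two nuisance errors is unavoidable up to constants. We borrow their device of hiding random signs in a large space, and our case $H=1$ without overrides is an instance of their product rate. Partial knowledge of a logging policy is studied for bandits by Ma et al. (2021) and, through bounded confounding, for sequential decisions by Namkoong et al. (2020).

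Our estimator uses an idea of Cortez et al. (2022), who extrapolate in the number of treated units under a low-degree outcome model. Related expansions of policy values appear in Tang et al. (2020). We assume no low-degree structure. Instead, we identify the degree that is needed and prove that no method does better. Linear programming duality is combined with complex analysis in a similar way by Polyanskiy et al. (2017).

The question we answer is: *How much of a judge's bias can human labels remove when the annotators also steer the dialogue, and how many overrides does it take to remove the rest?* There are three results.

- **The exact minimax risk.** With at most $L$ overrides per dialogue, the risk converges to $b\,\mathcal E_{H,L}$. Here $b$ is the judge's error and $\mathcal E_{H,L}$ is the value of an explicit linear program. No sample size gives a smaller risk.
- **A sharp threshold for overrides.** The fraction $\mathcal E_{H,L}$ drops from one to zero at $L^*\approx H\gamma^2/2$. The requirement is quadratic in the bias and can be far below the rate at which judge and annotator disagree.
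- **A sharp threshold for the sample size.** Above $L^*$, human labels are asymptotically useless until $\log n$ reaches $2L^*\log(H/L)$. Beyond that point they remove all of the bias.

Section 2 sets up the problem, and Section 3 gives the estimator. Section 4 states the results, Section 5 evaluates them at short horizons, and Section 6 discusses their scope. All proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Multi-Turn Preference Data

A dialogue has $H+1$ turns, where $H\ge1$. The context $X_t$ is the transcript before turn $t$, and $X_1\sim\mathbb P_X$. At each turn a generator draws two independent responses, giving the comparison $U_t=(X_t,Y_t^{(1)},Y_t^{(2)})$. For $t\le H$, one of the two is kept and is denoted by $Y_t$. The next context appends $Y_t$ and a user message whose law depends on $(X_t,Y_t)$.

Let $g(y,y'\mid x)$ and $\tilde g(y,y'\mid x)$ be the probabilities that the human and the judge prefer $y$ to $y'$. We assume $g(y,y'\mid x)+g(y',y\mid x)=1$, and likewise for $\tilde g$. Given the comparison, each label is drawn with fresh randomness. A policy in place of a response denotes an average, so that $g(y,\rho\mid x)=\mathbb E_{Y'\sim\rho(\cdot\mid x)}g(y,Y'\mid x)$. Throughout, $\kappa\le\tilde g\le1-\kappa$ for some $\kappa\in(0,1/2]$.

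There are two sources of data.

- *AI dialogues* use a generator $\rho=\pi_{\rm Gen}^{\rm AI}$ and keep the judge's choice. We write $\mathbb E_{\rm AI}$ for expectation under their law.
- *Human dialogues* use a generator $\mu=\pi_{\rm Gen}^{\rm Hum}$. At every turn they record both responses and the human label $Z_t\sim{\rm Bernoulli}(g(U_t))$.

A *protocol with budget* $L\in\{0,\dots,H\}$ collects $n$ human dialogues in sequence. After each label it decides which response to keep, using any randomized function of everything observed so far. It may keep the rejected response at most $L$ times in each dialogue. The usual collection scheme has $L=0$.

Everything except $g$ is known, so AI dialogues are available in unlimited number. This only strengthens the lower bounds.

### 2.2 The Multi-Turn Preference Probability

The target is the human win rate of $\pi$ over $\pi_{\rm ref}$ at the last turn of an AI dialogue:

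$$
P(\pi)=\mathbb E_{\rm AI}\,g(\pi,\pi_{\rm ref}\mid X_{H+1}).
$$

With no earlier turns, this is the DIPO target. Let $\tilde P(\pi)$ be the same quantity with $\tilde g$ in place of $g$. Then

$$
P(\pi)-\tilde P(\pi)=\mathbb E_{\rm AI}D(X_{H+1}),\qquad D(x)=(g-\tilde g)(\pi,\pi_{\rm ref}\mid x).
$$

One may prefer the earlier turns to be generated by $\pi$ itself, or by some other policy. The next lemma shows that our formulation includes these cases.

**Lemma 1.** *For every policy $\pi'$ there is a generator $\rho\le\pi'/(2\kappa)$ such that the judge's choice between two draws from $\rho$ has law $\pi'$.*

For finitely many responses, existence is the known surjectivity of Volterra quadratic operators (Ganikhodzhaev, 1993).

## 3 Debiasing by Extrapolation

We use the weights of Xia et al. (2026). For $U=(x,y,y')$, suppressing $x$, they are

$$
w(U)=\frac{\rho(y)\rho(y')}{\mu(y)\mu(y')},\qquad
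a_\pi(U)=\frac{\pi(y)\pi_{\rm ref}(y')-\pi(y')\pi_{\rm ref}(y)}{2\mu(y)\mu(y')}.
$$

The DIPO correction from one human dialogue is

$$
C=a_\pi(U_{H+1})\{Z_{H+1}-\tilde g(U_{H+1})\}\prod_{t=1}^Hw(U_t).
$$

These weights account for the difference between the generators, but not for who chose the responses. The remaining shift is described by the unknown quantities

$$
u_t=\frac{g(Y_t,\rho\mid X_t)}{\tilde g(Y_t,\rho\mid X_t)}-1 .
$$

Suppose that we keep the judge's choice on a uniformly random set of $j$ turns and the human's choice on the others. This takes at most $j$ overrides, and Appendix A.1 shows that

$$
\mathbb E\,C=\mathbb E_{\rm AI}\{D(X_{H+1})F_j(u)\},\qquad
F_j(u)=\binom Hj^{-1}\sum_{|T|=j}\ \prod_{t\notin T}(1+u_t).\tag{1}
$$

The sum runs over $T\subseteq\{1,\dots,H\}$. Since $F_H\equiv1$, the correction is unbiased at $j=H$. Only $j\le L$ is allowed, so we extrapolate.

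Let $\gamma\in(0,1/2]$ bound $|u_t|$, and let $S$ be uniform on $\{-1,1\}^H$. Define

$$
\mathcal E_{H,L}=\min_{c\in\mathbb R^{L+1}}\mathbb E\Big|1-\sum_{j=0}^Lc_jF_j(\gamma S)\Big|
=\min_{\deg Q\le L}\sum_{k=0}^H\binom Hk\Big|2^{-H}-Q(k)\Big(\frac{1-\gamma}2\Big)^k\Big(\frac{1+\gamma}2\Big)^{H-k}\Big|.\tag{2}
$$

The second equality is proved at the start of Appendix A. This is a linear program with $O(H)$ variables and constraints. Let $c^*$ be a minimizer.

**Algorithm 1 (Extrapolated DIPO).**

*Input:* a number of dialogues $n$ and coefficients $c\in\mathbb R^{L+1}$, by default $c^*$. If $c=0$, return $\tilde P(\pi)$.

1. For dialogue $i$, draw $j_i=j$ with probability $|c_j|/\|c\|_1$. Draw a uniform set $T_i$ of $j_i$ turns.
2. Keep the judge's choice on $T_i$ and the human's choice elsewhere. Compute the correction $C_i$.
3. Return $\hat P(\pi)=\tilde P(\pi)+n^{-1}\|c\|_1\sum_{i=1}^n{\rm sign}(c_{j_i})\,C_i$.

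## 4 Theoretical Properties

### 4.1 The Minimax Risk

We use three conditions. The third is needed only for lower bounds.

**Assumption 1 (Coverage).** The policies $\rho,\pi,\pi_{\rm ref}$ are absolutely continuous with respect to $\mu$. For a pair drawn from $\mu$, $\mathbb E(w^2\mid X)\le M_w$ and $\mathbb E(a_\pi^2\mid X)\le M_a$. Put $M=M_aM_w^H$.

**Assumption 2 (Judge accuracy).** At turns $t\le H$, for all $x$ and $y$,
$$|g(y,\rho\mid x)-\tilde g(y,\rho\mid x)|\le\gamma\,\tilde g(y,\rho\mid x).$$
At the last turn, $|D(x)|\le b$ for all $x$.

**Assumption 3 (Response diversity).** At turns $t\le H$, each response carries a tag. Under both $\mu$ and $\rho$, the tag is uniform on $[0,1)$ and independent of the context and of the rest of the response. The judge ignores the tags of the responses it compares. Moreover, $\gamma\le\kappa$, and ${\rm TV}\{\pi(\cdot\mid x),\pi_{\rm ref}(\cdot\mid x)\}\ge2b/\kappa$ at every final context.

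When the two generators coincide, $M=M_a$. The disagreement condition of Xia et al. gives a uniform bound $|g-\tilde g|\le\nu$, which implies Assumption 2 with $\gamma=\nu/\kappa$ and $b=\nu$. Tags represent variations of wording that the judge overlooks and that humans may notice. They can be replaced by $2K$ equally likely values, at a cost of at most $4bn^2H^2/K$ in each lower bound on the risk.

Define the minimax risk

$$
\mathfrak R_n(L)=\inf\ \sup_g\ \mathbb E|\hat P-P(\pi)| .
$$

The infimum is over all estimators and all protocols with budget $L$. The supremum is over all $g$ satisfying Assumption 2. Reporting $\tilde P(\pi)$ without using any human label has risk at most $b$.

**Theorem 1 (Exact minimax risk).** *Under Assumptions 1–3, for every $n$, $H$ and $L$,*

$$
b\,\mathcal E_{H,L}\ \le\ \mathfrak R_n(L)\ \le\ b\,\mathcal E_{H,L}+\|c^*\|_1\sqrt{M/n}.
$$

*Algorithm 1 attains the upper bound.*

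Thus $\mathcal E_{H,L}$ is exactly the fraction of the judge's error that cannot be removed. It depends only on $(H,L,\gamma)$. In particular, the lower bound holds for each judge, generator and user model that satisfies the assumptions. The same quantity governs policy selection.

**Corollary 1 (Regret).** *(i) Under Assumptions 1–3, suppose that $\tilde P(\pi)=1/2$. For every $n$, any rule that uses budget $L$ to choose between $\pi$ and $\pi_{\rm ref}$ has worst-case expected win-rate regret at least $b\,\mathcal E_{H,L}/2$.*

*(ii) Let $\Pi$ be a finite class in which each policy, with its own $\rho$, satisfies Assumptions 1 and 2. Maximizing $\hat P$ over $\Pi$ has expected regret at most $2b\,\mathcal E_{H,L}+2|\Pi|\,\|c^*\|_1\sqrt{M/n}$.*

### 4.2 The Number of Overrides

Define

$$
L^*=H\big(1-\sqrt{1-\gamma^2}\big),\qquad\text{so that}\qquad 0.5\,H\gamma^2\le L^*\le0.54\,H\gamma^2 .
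$$

**Theorem 2 (Override threshold).** *Let $0<\gamma\le1/2$ and $0<\epsilon\le1$.*

*(i) If $L\ge(1+\epsilon)L^*$, then $\mathcal E_{H,L}\le(4/\epsilon)\exp(-\epsilon^2L^*/8)$.*

*(ii) If $L\le(1-\epsilon)L^*$, then $\mathcal E_{H,L}\ge1-24H^2\exp(-\epsilon^2L^*/64)$.*

*(iii) For every $0\le L<H$, with $\lambda=\gamma\sqrt{H/(L+1)}$,*
$$\{\min(1,\lambda)/8\}^{L+1}\le\mathcal E_{H,L}\le(5\lambda)^{L+1}.$$

Parts (i) and (ii) give a sharp threshold whenever $L^*/\log H\to\infty$, and in particular for fixed $\gamma$ as $H\to\infty$. Part (iii) covers short dialogues and accurate judges. For fixed $H$, each additional override buys exactly one more power of $\gamma$.

The threshold can be written as $L^*=H(1-e^{-d})$, where $d=-\frac12\log(1-\gamma^2)$. This $d$ is the largest value that Assumption 2 allows for the per-turn Kullback–Leibler divergence $\mathbb E_{\rm AI}\{-\log(1+u_t)\}$. For small $\gamma$, one therefore needs one override per nat of divergence between judge-steered and human-steered dialogues.

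**Corollary 2 (Data without overrides).** *(i) Under Assumptions 1–3, $\mathfrak R_n(0)\ge b(1-2e^{-H\gamma^2/8})$ for every $n$. Plain DIPO, which is Algorithm 1 with $L=0$ and $c_0=1$, has worst-case bias at least twice this bound.*

*(ii) Replace Assumption 2 by $|g-\tilde g|\le\nu$, where $\nu\le\kappa/2$. Keep Assumption 1 and the tags, and suppose that ${\rm TV}(\pi,\pi_{\rm ref})\ge d_0$ at every final context. Then*
$$\frac{d_0}8\,\nu\min(1,\nu\sqrt H)\ \le\ \lim_{n\to\infty}\mathfrak R_n(0)\ \le\ \frac5\kappa\,\nu\min(1,\nu\sqrt H).$$

The single-turn guarantee thus fails already at the second turn, where an error of order $\nu^2$ remains. For $H\gg\gamma^{-2}$, no correction improves appreciably on the judge in the worst case, and the usual correction can double its error.

### 4.3 The Number of Dialogues

Theorem 2 describes the limit of infinitely many dialogues. The next result determines how many are needed once the budget exceeds the threshold.

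**Theorem 3 (Sample-size threshold).** *Fix $b$, $\kappa$, $M$ and $\epsilon\in(0,1]$. Consider a sequence of problems satisfying Assumptions 1–3 with $H\to\infty$, $L^*/\log H\to\infty$, $L\ge(1+\epsilon)L^*$ and $L/H\to0$. Then*

$$
\mathfrak R_n(L)\to
\begin{cases}
0,& n\ge(H/L)^{(2+\epsilon)L^*},\\[2pt]
b,& n\le(H/L)^{(2-\epsilon)L^*}.
\end{cases}
$$

*The second conclusion also holds for uncapped protocols that override each turn with conditional probability at most $L/H$.*

The allocation of overrides therefore matters greatly. If a fraction $L/H$ of the dialogues may be handed entirely to the judge, then (1) with $j=H$ gives error $O(\sqrt{MH/(nL)})$, using at most $L$ overrides per dialogue on average. Spreading that budget evenly over dialogues requires a sample size exponential in $H\gamma^2$.

## 5 Numerical Illustration

For $L=0$, program (2) is a weighted median problem. If $k_0$ is a median of ${\rm Bin}(H,(1+\gamma)/2)$, then

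$$
\mathcal E_{H,0}=2^{-H}\sum_{k=0}^H\binom Hk\Big|1-\Big(\frac{1+\gamma}{1-\gamma}\Big)^{k-k_0}\Big| .
$$

In particular, $\mathcal E_{1,0}=\gamma/(1+\gamma)$. Table 1 evaluates the formula. For a judge whose win rates are near one half, $\gamma=0.2$ corresponds to an error of ten percentage points. After five turns, a third of such a judge's final-turn error is beyond correction in the worst case.

| $\gamma$ | $H=1$ | $H=2$ | $H=5$ | $H=10$ | $L^*/H$ |
|---|---|---|---|---|---|
| 0.1 | 0.09 | 0.10 | 0.17 | 0.25 | 0.5% |
| 0.2 | 0.17 | 0.21 | 0.33 | 0.46 | 2.0% |
| 0.5 | 0.33 | 0.56 | 0.73 | 0.90 | 13.4% |

*Table 1. The surviving fraction $\mathcal E_{H,0}$ without overrides, and the threshold override rate for long dialogues.*

## 6 Conclusion

Knowing the generator is not enough to debias an AI judge when annotators steer the dialogue. We have determined the error that remains, the number of overrides that removes it, and the leading exponent of the sample size required. The results favor collecting a small share of dialogues whose continuation does not depend on the annotator's choice.

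The bounds are worst-case statements for the model-free setting of DIPO. They do not exclude consistency under a correctly specified reward model of low complexity. They also assume that the judge sees only the comparison, so that its label shares no noise with the human label. We have not determined the threshold for $\gamma>1/2$ or the shape of the transition near $L^*$.

## A Theoretical Proofs

**Notation and duality.** Let $\mathbb P_0$ and $\mathbb P_\gamma$ be the laws of independent signs with means $0$ and $\gamma$. For a function $F$ on $\{-1,1\}^H$, put $\|F\|=\mathbb E_0|F|$. We abbreviate $F_j(\gamma s)$ to $F_j$. Each $F_j$ is nonnegative with $\|F_j\|=1$, and $F_0=d\mathbb P_\gamma/d\mathbb P_0$.

Since $1/(1+\gamma s_t)=(1-\gamma s_t)/(1-\gamma^2)$, the ratio $F_j/F_0$ is a symmetric multilinear polynomial of degree exactly $j$. Hence $F_0,\dots,F_L$ span the functions $F_0\,Q(k)$, where $k$ counts the negative signs and $\deg Q\le L$. This proves the second equality in (2).

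Call $f:\{-1,1\}^H\to[-1,1]$ *$J$-orthogonal* if it is orthogonal under $\mathbb P_\gamma$ to every polynomial of degree at most $J$. Duality between $\ell^1$ and $\ell^\infty$ gives

$$
\mathcal E_{H,J}=\max\{\mathbb E_0f:\ f\text{ is }J\text{-orthogonal}\},\tag{3}
$$

and the maximum is attained by a symmetric $f$. Indeed, duality gives (3) with orthogonality required only against symmetric polynomials. Averaging a maximizer over permutations makes it symmetric, and it is then orthogonal to all polynomials of degree at most $J$.

We write $\gamma=\sin2\theta$ with $0<\theta\le\pi/12$, so that $L^*=2H\sin^2\theta$. The Bernoulli relative entropy is denoted by ${\rm kl}$.

### A.1 The minimax risk

**Proof of Lemma 1.** Fix a context. For bounded $\psi$, let
$$\Gamma\psi(y)=-\log\Big\{2\int\tilde g(y,y')e^{\psi(y')}\pi'(dy')\Big\}.$$
The derivative of $\Gamma$ at $\psi$ is minus a Markov kernel. This kernel dominates $\kappa$ times the probability measure proportional to $e^\psi\pi'$. Hence $\Gamma$ contracts the seminorm $\sup\psi-\inf\psi$ by the factor $1-\kappa$, and some $\psi_0$ satisfies $\Gamma\psi_0=\psi_0+a$ for a constant $a$. Then $\psi=\psi_0+a/2$ is a fixed point. It is obtained by iteration and is therefore measurable in the context.

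The measure $\rho=e^\psi\pi'$ satisfies $2\tilde g(y,\rho)\rho(dy)=\pi'(dy)$. Integrating and using $\tilde g(y,y')+\tilde g(y',y)=1$ shows that the square of its total mass is one. So $\rho$ is a probability measure, the judge's choice has law $\pi'$, and $\rho\le\pi'/(2\kappa)$. ∎

**Proof of (1) and of the upper bound in Theorem 1.** The weight $w(U_t)$ changes the law of the pair to $\rho\otimes\rho$. After this change, the kept response has law $2\tilde g(y,\rho\mid x)\rho(dy\mid x)$ if the judge chooses, and $2g(y,\rho\mid x)\rho(dy\mid x)$ if the human chooses. The ratio of the second law to the first is $1+u_t$. At the last turn, antisymmetry of $g-\tilde g$ gives $\mathbb E\{a_\pi(Z_{H+1}-\tilde g)\mid X_{H+1}\}=D(X_{H+1})$. Averaging over $T$ proves (1).

Put $F=\sum_jc_jF_j$. By (1), the absolute bias of Algorithm 1 is at most $b\,\mathbb E_{\rm AI}|1-F(u)|$. Both laws above have mass one, so under $\mathbb E_{\rm AI}$ the $u_t$ are martingale differences bounded by $\gamma$.

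The function $F$ is affine in each coordinate, so $|1-F|$ is convex in each coordinate. Conditionally on the past, replacing $u_H$ by an independent variable $\gamma S_H$ can therefore only increase the expectation. Averaging over $S_H$ preserves convexity in the other coordinates, and we repeat the replacement for $t=H-1,\dots,1$.

Finally, iterated conditioning gives $\mathbb EC^2\le M$. Thus, for any $c$,

$$
\mathbb E|\hat P(\pi)-P(\pi)|\le b\,\Big\|1-\sum_{j\le L}c_jF_j\Big\|+\|c\|_1\sqrt{M/n}.\tag{4}
$$

Take $c=c^*$. ∎

**Proof of the lower bound in Theorem 1.** We give the construction for a general degree $J$, since Theorem 3 also uses it.

*Step 1: the instances.* Let $f$ be a symmetric maximizer in (3). Split $[0,1)$ into $K$ equal cells. On each cell, let $\sigma$ equal $+1$ on one half and $-1$ on the other, with the orientation chosen independently and uniformly. Write $\sigma(y)$ for its value at the tag of $y$. At turns $t\le H$, set

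$$
g(y,y'\mid x)=\tilde g(y,y'\mid x)+\gamma\,\tilde g(y,y'\mid x)\sigma(y)-\gamma\,\tilde g(y',y\mid x)\sigma(y').\tag{5}
$$

Then $g(y,y')+g(y',y)=1$ and $|g-\tilde g|\le\gamma\le\kappa$, so $g$ is a valid preference probability. The last term of (5) averages to zero over the tag of $y'$. Hence $u_t=\gamma\sigma(Y_t)$.

At a final context $x$, let $A_x=\{y:\pi(y\mid x)>\pi_{\rm ref}(y\mid x)\}$. For $\omega\in\{-1,0,1\}$, set

$$
g=\tilde g+\omega\,h\,f\big(\sigma(Y_1),\dots,\sigma(Y_H)\big),\qquad
h(y,y'\mid x)=b\,\frac{\mathbb I(y\in A_x)-\mathbb I(y'\in A_x)}{\pi(A_x\mid x)-\pi_{\rm ref}(A_x\mid x)}.
$$

The function $h$ is antisymmetric, $|h|\le\kappa/2$, and $h(\pi,\pi_{\rm ref}\mid x)=b$. Thus $D=\omega bf$, and Assumption 2 holds. In AI dialogues the kept tags are independent and uniform. So, for every $\sigma$,

$$
P(\pi)=\tilde P(\pi)+\omega\,b\,\mathcal E_{H,J}.\tag{6}
$$

*Step 2: independent signs.* The $2nH$ tags in the sample can be drawn in advance. They fall in distinct cells except with probability at most $2n^2H^2/K$. On that event, their signs are independent and uniform given the tags. Let $\mathbb Q_\omega$ be the law of the data when every response instead receives a fresh hidden uniform sign. The true law of the data, averaged over $\sigma$, is within $2n^2H^2/K$ of $\mathbb Q_\omega$ in total variation.

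*Step 3: the posterior of the signs.* Work under $\mathbb Q_\omega$. Consider one dialogue, and condition on everything observed before its final label. Let $S_t$ and $S_t'$ be the signs of the kept and discarded responses. Let $q_t$ be the judge's probability of preferring the kept response, and let $I$ be the set of overridden turns.

The protocol depends only on observed data, so the signs enter the likelihood only through the human labels. By (5), turn $t$ contributes the factor
$$q_t+\gamma q_tS_t-\gamma(1-q_t)S_t'$$
if $t\notin I$, and one minus this factor if $t\in I$. Averaging over the $S_t'$ shows that the $S_t$ are conditionally independent. Their means are $\gamma$ for $t\notin I$ and $\gamma-\gamma/(1-q_t)$ for $t\in I$.

Expand $f=\sum_A\hat f(A)\prod_{t\in A}(s_t-\gamma)/\sqrt{1-\gamma^2}$ in the orthonormal basis for $\mathbb P_\gamma$. Since $\hat f(A)=0$ for $|A|\le J$, the conditional mean of $f(S)$ is

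$$
\bar f=\sum_{A\subseteq I,\ |A|>J}\hat f(A)\prod_{t\in A}\frac{-\gamma}{(1-q_t)\sqrt{1-\gamma^2}}.\tag{7}
$$

The final label is conditionally Bernoulli with mean $\tilde g+\omega h\bar f$. No other conditional law in the data depends on $\omega$.

*Step 4: conclusion.* Apply Le Cam's two-point inequality to (6) and let $K\to\infty$. Under any given protocol, every estimator has worst-case risk at least

$$
b\,\mathcal E_{H,J}\,\{1-{\rm TV}(\mathbb Q_1,\mathbb Q_{-1})\}.\tag{8}
$$

For $J=L$ we have $|I|\le J$, so the sum (7) is empty and $\mathbb Q_1=\mathbb Q_{-1}$. ∎

**Proof of Corollary 1.** In the construction with $J=L$, we have $P(\pi_{\rm ref})=1/2$ and $P(\pi)=1/2\pm b\,\mathcal E_{H,L}$. The two error probabilities of any rule sum to at least $1-4n^2H^2/K$. Letting $K\to\infty$ proves (i).

For (ii), the protocol of Algorithm 1 does not depend on the policy, so one sample serves all of $\Pi$. The regret is at most twice the largest estimation error. Each bias is at most $b\,\mathcal E_{H,L}$, and we bound the largest centered error by the sum over $\Pi$. ∎

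### A.2 The override threshold

We first construct coefficients for (4). Handing each turn to the judge independently with probability $z$ produces the function $\prod_t\{1+(1-z)\gamma s_t\}$, which we want at $z=1$. We extrapolate in a variable in which its norm is rotation invariant. Let $\tau=\tan\theta$, and for complex $\zeta$ define

$$
z(\zeta)=\frac{2\zeta(\zeta+\cot2\theta)}{1+\zeta^2},\qquad
\Theta(\zeta)=(1+\zeta^2)^H\prod_{t=1}^H\big[1+\{1-z(\zeta)\}\gamma s_t\big].
$$

Expanding the product gives $\Theta(\zeta)=\sum_{j=0}^H\beta_j(\zeta)F_j$, where

$$
\beta_j(\zeta)=\binom Hj\{2\zeta(\zeta+\cot2\theta)\}^j\{1-\zeta^2-2\zeta\cot2\theta\}^{H-j}.
$$

Since $2\tau\cot2\theta=1-\tau^2$, we have $z(\tau)=1$ and $\Theta(\tau)\equiv(1+\tau^2)^H$.

**Lemma A.1.** *Let $L^*<J+1\le H$, and take nodes $\zeta_0,\dots,\zeta_J\in[0,\tau]$, with repetitions allowed. For $0\le j\le H$, let $(1+\tau^2)^Hc_j$ be the value at $\tau$ of the Hermite interpolant of $\beta_j$ at these nodes. Then*

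$$
\Big\|1-\sum_{j=0}^Hc_jF_j\Big\|\le\varepsilon_J:=\frac{e^{-L^*/2}\{eL^*/(J+1)\}^{(J+1)/2}}{1-\sqrt{L^*/(J+1)}}.
$$

*In particular, $\mathcal E_{H,J}\le\varepsilon_J$.*

*Proof.* The polynomial $\Theta$ is a product of $H$ factors. The factor for $s_t=1$ is $(\sqrt{1+\gamma}-\zeta\sqrt{1-\gamma})^2$, and the factor for $s_t=-1$ is $(\sqrt{1-\gamma}+\zeta\sqrt{1+\gamma})^2$. The average of their moduli is $1+|\zeta|^2$. Therefore
$$\|\Theta(\zeta)\|=(1+|\zeta|^2)^H.$$

For $R>\tau$, Hermite's formula expresses the interpolation error of $\Theta$ at $\tau$ as

$$
\frac1{2\pi i}\oint_{|\zeta|=R}\ \prod_{l=0}^J\frac{\tau-\zeta_l}{\zeta-\zeta_l}\cdot\frac{\Theta(\zeta)}{\zeta-\tau}\,d\zeta .
$$

Each ratio in the product has modulus at most $(\tau-\zeta_l)/(R-\zeta_l)\le\tau/R$. Hence

$$
\Big\|1-\sum_jc_jF_j\Big\|\le\Big(\frac{1+R^2}{1+\tau^2}\Big)^H\frac{(\tau/R)^{J+1}}{1-\tau/R}.
$$

Put $\ell=(J+1)/(2H)$ and $\ell_*=\sin^2\theta=L^*/(2H)$, and choose $R^2=\ell/(1-\ell)$. The right side becomes $\exp\{-H\,{\rm kl}(\ell,\ell_*)\}/(1-\tau/R)$. Now use $\tau/R\le\sqrt{\ell_*/\ell}$ and ${\rm kl}(\ell,\ell_*)\ge\ell\log(\ell/\ell_*)-\ell+\ell_*$.

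If all nodes are zero, then $c_j=0$ for $j>J$, because $\beta_j$ vanishes to order $j$ at zero. This gives the last claim. ∎

For the converse we show that a low-degree polynomial times a binomial law has little mass far from the mean. This is a discrete restricted-range inequality in the spirit of Mhaskar and Saff (1985). The proof uses the resolution of the identity by spin coherent states (Arecchi et al., 1972), which we verify directly.

For unit vectors in $\mathbb C^2$, the angle $\angle(\mathbf e,\mathbf e')=\arccos|\langle\mathbf e,\mathbf e'\rangle|$ satisfies the triangle inequality. Tensor products of $\mathbf e$ and $\mathbf e^\perp$ form an orthonormal basis of $(\mathbb C^2)^{\otimes m}$. For $\phi\in[0,\pi/2]$, let $V(\mathbf e,\phi)$ consist of the symmetric tensors that involve only basis elements with at most $m\sin^2\phi$ factors $\mathbf e^\perp$.

**Lemma A.2.** *Let $v\in V(\mathbf e,\phi)$ and $v'\in V(\mathbf e',\phi')$, and suppose that $\angle(\mathbf e,\mathbf e')\ge\phi+\phi'+\Delta$ with $\Delta\ge0$. Then*
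$$|\langle v,v'\rangle|\le(m+1)e^{-m\Delta^2/4}\|v\|_2\|v'\|_2 .$$

*Proof.* Let $\xi=(\xi_0,\xi_1)$ be uniform on the unit sphere of $\mathbb C^2$. Then $|\xi_1|^2$ and the two phases are independent and uniform, so $\mathbb E|\xi_1|^{2j}|\xi_0|^{2(m-j)}=\{(m+1)\binom mj\}^{-1}$. Expanding the symmetric tensors in coordinates gives

$$
\langle v,v'\rangle=(m+1)\,\mathbb E\big[\langle v,\xi^{\otimes m}\rangle\langle\xi^{\otimes m},v'\rangle\big].
$$

Let $a=\angle(\xi,\mathbf e)$. By Cauchy–Schwarz,
$$|\langle v,\xi^{\otimes m}\rangle|^2\le\|v\|_2^2\ \mathbb P\{{\rm Bin}(m,\sin^2a)\le m\sin^2\phi\}.$$
For $a\ge\phi$, Jensen's inequality gives ${\rm kl}(\sin^2\phi,\sin^2a)\ge-2\log\cos(a-\phi)\ge(a-\phi)^2$. The Chernoff bound then yields
$$|\langle v,\xi^{\otimes m}\rangle|\le\|v\|_2\,e^{-m(a-\phi)_+^2/2}.$$
The same holds for $v'$ with $a'=\angle(\xi,\mathbf e')$. By the triangle inequality, $(a-\phi)_++(a'-\phi')_+\ge\Delta$. The two squares therefore sum to at least $\Delta^2/2$, which proves the lemma. ∎

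**Proof of Theorem 2(i).** The case $L=H$ is immediate because $F_H\equiv1$. Suppose that $J+1\ge(1+\epsilon)L^*$. For $x\ge y>0$ we have $x\log(x/y)-x+y\ge(x-y)^2/(2x)$. Also $1-(1+\epsilon)^{-1/2}\ge\epsilon/4$. Hence

$$
\varepsilon_J\le\frac4\epsilon\exp\Big\{-\frac{(J+1-L^*)^2}{4(J+1)}\Big\}\le\frac4\epsilon\,e^{-\epsilon^2L^*/8}.\tag{9}
$$

Apply Lemma A.1 with $J=L$. ∎

**Proof of Theorem 2(ii).** Set

$$
m=2H,\qquad\alpha=\frac\pi4-\theta,\qquad\Delta=\frac{\epsilon\theta}4,\qquad\phi=\theta-2\Delta,\qquad\delta=(2H+1)e^{-H\Delta^2/2}.
$$

Then $\sin^2\alpha=(1-\gamma)/2$. Concavity of the sine gives $m\sin^2\phi\ge(1-\epsilon/2)^2L^*\ge L$. Since $H\Delta^2/2\ge\epsilon^2L^*/64$ and $4(H+1)(2H+1)\le24H^2$, the claim is trivial unless $4(H+1)\delta\le1$. We assume this from now on.

*Step 1: a tensor representation.* Fix a polynomial $Q$ of degree at most $L$, and put
$$\psi_k=Q(k)\binom Hk(\sin\alpha)^{2k}(\cos\alpha)^{2H-2k},\qquad p_k=\binom Hk2^{-H}.$$
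By (2), we must bound $\sum_k|\psi_k-p_k|$ from below. For $x\in\{0,1\}^m$ with $|x|$ ones, define
$$v(x)=Q(|x|/2)(\sin\alpha)^{|x|}(\cos\alpha)^{m-|x|}.$$
Write $\mathbf e_a=(\cos a,\sin a)$. The symmetric tensor $v$ is the entrywise product of $\mathbf e_\alpha^{\otimes m}$ and a polynomial in $x$ of degree at most $L$. Each monomial alters at most $L$ factors, so $v\in V(\mathbf e_\alpha,\phi)$.

Vandermonde's identity and log-concavity give $\binom Hk^2\le\binom{2H}{2k}\le(H+1)\binom Hk^2$. Hence

$$
\psi_k^2\le\sum_{|x|=2k}v(x)^2\le(H+1)\psi_k^2.\tag{10}
$$

*Step 2: the even levels control the norm.* The tensor $(-1)^{|x|}v(x)$ lies in $V(\mathbf e_{-\alpha},\phi)$. Since $\theta\le\pi/8$, we have $\angle(\mathbf e_\alpha,\mathbf e_{-\alpha})=\pi/2-2\theta\ge2\phi+\Delta$. Lemma A.2 gives

$$
\sum_{|x|\text{ even}}v(x)^2=\frac12\Big\{\|v\|_2^2+\sum_x(-1)^{|x|}v(x)^2\Big\}\ge\frac{1-\delta}2\|v\|_2^2\ge\frac14\|v\|_2^2 .
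$$

Together with (10), this yields $\|v\|_2\le2\sqrt{H+1}\sum_k|\psi_k|$.

*Step 3: little mass reaches the target.* Let $v'$ be $v$ restricted to the points with at most $m\sin^2(\pi/4+\Delta)$ zeros. Then $v'\in V(\mathbf e_{\pi/2},\pi/4+\Delta)$, and
$$\angle(\mathbf e_\alpha,\mathbf e_{\pi/2})=\pi/4+\theta=\phi+(\pi/4+\Delta)+\Delta .$$
Since $\|v'\|_2^2=\langle v,v'\rangle$, Lemma A.2 gives $\|v'\|_2\le\delta\|v\|_2$.

Let $\mathcal A=\{k:H-k\le H\sin^2(\pi/4+\Delta)\}$. By Cauchy–Schwarz, (10) and Step 2,

$$
\sum_{k\in\mathcal A}|\psi_k|\le\sqrt{H+1}\,\|v'\|_2\le2(H+1)\delta\sum_k|\psi_k|\le\frac12\sum_k|\psi_k| .
$$

*Step 4: conclusion.* It follows that

$$
\sum_k|\psi_k-p_k|\ge\sum_{k\in\mathcal A}(p_k-|\psi_k|)+\sum_{k\notin\mathcal A}(|\psi_k|-p_k)\ge1-2\sum_{k\notin\mathcal A}p_k .
$$

Because $\sin^2(\pi/4+\Delta)=(1+\sin2\Delta)/2$, Hoeffding's inequality bounds the last sum by $e^{-H\sin^2(2\Delta)/2}\le e^{-H\Delta^2/2}$. This proves the claim. ∎

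**Proof of Theorem 2(iii).** The upper bound is trivial for $\lambda>1$, since $\mathcal E_{H,L}\le1$. For $\lambda\le1$ we have $L^*/(L+1)\le0.54\lambda^2$. Lemma A.1 then gives $\mathcal E_{H,L}\le4(1.22\lambda)^{L+1}\le(5\lambda)^{L+1}$.

For the lower bound, take $L+1$ disjoint blocks, each of $B=\lfloor\min\{H/(L+1),\gamma^{-2}\}\rfloor$ turns. Then $\min(1,\lambda)/\sqrt2\le\gamma\sqrt B\le1$. On one block, with $x=B^{-1/2}$,
$$\mathbb E_\gamma\sin\Big(x\sum_tS_t\Big)={\rm Im}(\cos x+i\gamma\sin x)^B.$$
The modulus of this power is at least $\cos^Bx\ge1/2$. Its argument $B\arctan(\gamma\tan x)$ lies between $\gamma\sqrt B$ and $\tan1<\pi/2$. So the expectation is at least $0.42\gamma\sqrt B$, whereas it is zero under $\mathbb P_0$.

The total variation distance on the block is thus at least $0.21\gamma\sqrt B$. Hence there is an event $A$ on the block with $\mathbb P_0(A)-\mathbb P_\gamma(A)\ge\min(1,\lambda)/8$.

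Let $f$ be the product over the blocks of $\mathbb I_A-\mathbb P_\gamma(A)$. Every monomial of degree at most $L$ misses some block, so $f$ is $L$-orthogonal. Now apply (3). ∎

**Proof of Corollary 2.** For (i), let $A=\{\sum_tS_t\le H\gamma/2\}$. Hoeffding's inequality gives $\mathbb P_0(A)-\mathbb P_\gamma(A)\ge1-2e^{-H\gamma^2/8}$. Use $f=\mathbb I_A-\mathbb P_\gamma(A)$ in (3), and apply Theorem 1. For plain DIPO, use the instances of Appendix A.1 with $f=2\mathbb I_A-1$. By (1), the absolute bias is $b|\mathbb E_\gamma f-\mathbb E_0f|=2b\{\mathbb P_0(A)-\mathbb P_\gamma(A)\}$.

For (ii), the limit exists because the risk is nonincreasing in $n$. The instances of Appendix A.1 with $\gamma=\nu$ and $b=\nu d_0$ satisfy $|g-\tilde g|\le\nu$. Conversely, every $g$ in the class satisfies Assumption 2 with $\gamma=\nu/\kappa$ and $b=\nu$. Apply (8), (4) and Theorem 2(iii). ∎

### A.3 The sample-size threshold

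**Proof of the upper bound in Theorem 3.** Put $\eta=\epsilon/8$ and $J=\lfloor(1+\eta)L^*\rfloor$. Then $J\le L$, and $\varepsilon_J\to0$ by (9). For $|\zeta|\le r\tau$ with $r\le1$, the identity $2\tau\cot2\theta=1-\tau^2$ gives

$$
|2\zeta(\zeta+\cot2\theta)|\le2r,\qquad|1-\zeta^2-2\zeta\cot2\theta|\le1+r.\tag{11}
$$

We choose the nodes in Lemma A.1 according to the size of $L$.

*Case 1: $L<4J/\eta$.* Put all nodes at zero, so that $c_j=0$ for $j>J$. By (11), $\sum_j|\beta_j(\zeta)|\le(1+3r)^H$ on $|\zeta|=r\tau$. Cauchy's estimate with $r=J/H$ gives

$$
\|c\|_1\le(J+1)e^{3J}(H/J)^J\le(41H/J)^J\le\{164H/(\eta L)\}^J .
$$

*Case 2: $L\ge4J/\eta$.* Put $r=(L/H)^{1+\eta}$ and $\zeta_l=lr\tau/J$. The absolute values of the Lagrange weights at $\tau$ sum to at most $(2J/r)^J/J!\le(2e/r)^J$. For large $H$, (11) gives $0\le z(\zeta_l)\le2r\le1$, and
$$0\le(1+\tau^2)^{-H}\beta_j(\zeta_l)\le\mathbb P\{{\rm Bin}(H,z(\zeta_l))=j\}.$$
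Hence $\|c\|_1\le(2e/r)^J$. Since $\mathbb P\{{\rm Bin}(H,z)\ge L\}\le(eHz/L)^L$ and $(1+\eta)J\le\eta L/2$,

$$
\sum_{j>L}|c_j|\le(2e/r)^J(2eHr/L)^L\le\{4e^2(L/H)^{\eta/2}\}^L\to0 .
$$

Set the coefficients with $j>L$ to zero. Because $\|F_j\|=1$, this changes the approximation error by $o(1)$.

In both cases the protocol respects the budget, the first term of (4) tends to zero, and
$$\log\|c\|_1\le\{(1+\eta)^2+o(1)\}L^*\log(H/L).$$
Since $(1+\eta)^2<1+\epsilon/2$, the second term of (4) also tends to zero. ∎

**Proof of the lower bound in Theorem 3.** Use the construction of Appendix A.1 with $J=\lfloor(1-\epsilon/4)L^*\rfloor$. By Theorem 2(ii), $\mathcal E_{H,J}\to1$. Also $J+1\ge L^*/2\ge H\gamma^2/4$.

Since $f$ is symmetric and bounded by one, Parseval's identity gives $|\hat f(A)|\le\binom H{|A|}^{-1/2}$. Substitute this in (7), and use $\binom{|I|}k\le(e|I|/k)^k$ and $\binom Hk\ge(H/k)^k$:

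$$
|\bar f|\le\sum_{k=J+1}^H\binom{|I|}k\binom Hk^{-1/2}\Big(\frac{2\gamma}{\sqrt3\,\kappa}\Big)^k
\le\sum_{k=J+1}^H\Big(\frac{2e\gamma|I|}{\sqrt3\,\kappa\sqrt{kH}}\Big)^k
\le\sum_{k>J}\Big(\frac{7|I|}{\kappa H}\Big)^k .
$$

If the last ratio is at most $1/2$, we sum the series. Otherwise we use $|\bar f|\le1$. In either case,

$$
|\bar f|\le\{14|I|/(\kappa H)\}^{J+1}.\tag{12}
$$

Only the conditional laws of the final labels depend on $\omega$. Bounding relative entropy by the chi-square divergence and using $|h|\le\kappa/2$ gives
$${\rm kl}(\tilde g\pm h\bar f,\ \tilde g)\le\frac{h^2\bar f^2}{\tilde g(1-\tilde g)}\le\frac{\bar f^2}4.$$
Apply the chain rule and Pinsker's inequality to compare each of $\mathbb Q_{\pm1}$ with $\mathbb Q_0$. Since $|I|\le L$,

$$
{\rm TV}(\mathbb Q_1,\mathbb Q_{-1})\le\sqrt n\,\{14L/(\kappa H)\}^{J+1}.\tag{13}
$$

We have $\sqrt n\le(H/L)^{(1-\epsilon/2)L^*}$, $J+1\ge(1-\epsilon/4)L^*$ and $H/L\to\infty$. So (13) tends to zero, and (8) gives $\mathfrak R_n(L)\ge b-o(1)$. The estimator $\tilde P(\pi)$ shows that $\mathfrak R_n(L)\le b$.

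Finally, suppose that each turn is overridden with conditional probability at most $L/H$. Then $\mathbb Ee^{a|I|}\le e^{2La}$ for $0\le a\le1$. Put $p=2(J+1)\le4L$ and $a=p/(4L)$. The inequality $|I|^p\le\{p/(ea)\}^pe^{a|I|}$ gives $\mathbb E|I|^p\le(4L)^p$. The chain rule uses only $\mathbb E\bar f^2$, so (12) yields (13) with $4L$ in place of $L$. The conclusion is unchanged. ∎
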